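# On the complexity of the ordered anti-Weber problem for positively curved norms in $\mathbb R^2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the ordered anti-Weber problem, with $n$ weighted sites and a feasible polygon with $m$ vertices, for planar norms whose unit circle is a $C^2$ curve of positive curvature. No bound on the number of intersections of bisectors is assumed. The modulus of continuity of the curvature determines a number $d=d(n,\varepsilon)$ such that $m\,n^{O(d)}$ evaluations of the norm suffice to solve a normalized instance with additive error $\varepsilon$. In the worst case $n^{\Omega(d)}$ evaluations are necessary, when $18\le d\le\sqrt n$ and $n$ is large. For Hölder curvature, $d=O(\log\log(1/\varepsilon))$. For a fixed polynomial-time computable norm with Hölder curvature, the problem is therefore solvable to any prescribed number of digits in quasi-polynomial time. Under the Exponential Time Hypothesis, this time is optimal for some such norms. For a certain polynomial-time computable norm whose positive curvature is only continuous, the problem is NP-hard.

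*Keywords:* Location theory; Obnoxious facilities; Ordered anti-Weber problem; Weighted bisectors; Oracle complexity

## 1. Introduction

The harm caused by an undesirable facility seldom spreads equally in all directions. It is therefore natural to measure the distance to the affected sites with a norm fitted to the dispersion process. Such a norm may be smooth and easy to evaluate without having any useful algebraic description. This paper asks how hard it is to locate the facility accurately in that situation.

Erkut and Neuman [4] surveyed the classical models, among them the maxmin problem of Dasarathy and White [2]. Lozano, Mesa and Plastria [9] studied the anti-$k$-centrum criterion. Both criteria are cases of the ordered median function [13]. Saameño Rodríguez et al. [14] maximized this function over a polygon for the Euclidean norm and obtained a finite dominating set.

Guerrero García, Saameño Rodríguez and Muñoz Pérez [5] posed the problem for an arbitrary norm. Their candidates are the vertices of the polygon and the intersections of weighted bisectors with its boundary and with each other. For elliptical and rectilinear norms this yields a finite set. Lozano, Mesa and Plastria [10] showed that two bisectors can meet in infinitely many components even for a strictly convex norm. They gave an $O(sn^5)$ algorithm under the additional hypothesis that two bisectors meet at most $s$ times.

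Without such a hypothesis one can use geometric branch and bound [3,6]. However, the general guarantees we know for this kind of search are polynomial in $1/\varepsilon$, and hence exponential in the number of digits requested. Related objectives, such as sums of clipped convex functions, are NP-hard to minimize when the dimension is part of the input [1]. This says nothing about the plane.

In this paper we remove the hypothesis on bisectors for all $C^2$ norms of positive curvature. We obtain the following results for normalized instances and additive error $\varepsilon$.

- A set of $m\,n^{O(d)}$ points, computable at comparable cost, contains an $\varepsilon$-optimal solution for all non-negative ordered criteria at once (Theorem 1). Here $d$ is an explicit function of $n$, $\varepsilon$ and the modulus of continuity of the curvature.
- For every modulus, $n^{\Omega(d)}$ evaluations are necessary when $18\le d\le\sqrt n$ and $n$ is large (Theorem 2).
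- For fixed polynomial-time computable norms, Hölder curvature gives time $M^{O(\log M)}$ on inputs of length $M$. Under the Exponential Time Hypothesis (ETH) [7], no finite number of further derivatives improves this in general. Merely continuous curvature allows NP-hardness (Theorem 3).

Norms whose curvature vanishes or is undefined somewhere, such as $\ell_p$ with $p\ne2$, are outside the scope of these results.

The algorithm applies the construction of [5] repeatedly to parabolas that interpolate the bisectors, in the manner of Muller's root-finding method [11]. The lower bounds use two standard devices: hiding a small bump from an oracle algorithm [12], and storing all Boolean formulas in disjoint small intervals of one function [8]. The main work is to show that the parabolas are accurate enough however close the sites are, and to make room for many bumps although all distances are convex.

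## 2. The problem statement and properties

Let $S$ be a simple polygon with $m$ vertices. Let $P_1,\dots,P_n$, $n\ge2$, be sites with positive weights $w_i$, and let $N$ be a norm. Put $D_i(x)=w_iN(x-P_i)$, and let $D_{(1)}(x)\le\dots\le D_{(n)}(x)$ be these values in order. Given constants $k_j\ge0$, the *ordered anti-Weber problem* (OAWP) is to maximize over $S$ the function

$$f(x)=\sum_{j=1}^n k_jD_{(j)}(x).$$

The *weighted bisector* of $P_p$ and $P_q$ is the zero set of $D_p-D_q$.

An instance is *normalized* if $S$ and the sites lie in $[0,1]^2$, all $w_i\le1$, and $\sum k_j=1$. This can be arranged by translation and scaling. For $0<\varepsilon\le1/2$, a point $x\in S$ is *$\varepsilon$-optimal* if $f(x)\ge\max_Sf-\varepsilon$. We write $L=\lceil\log_2(1/\varepsilon)\rceil$.

Let $|\cdot|$ be the Euclidean norm, $e(\theta)=(\cos\theta,\sin\theta)$ and $g(\theta)=N(e(\theta))$. We call $N$ *curved* if $g\in C^2$ and $\kappa=g+g''>0$. Equivalently, its unit circle is a $C^2$ curve of positive curvature. At $v=|v|e(\theta)$, the gradient of a curved norm is $\nu(\theta)=g(\theta)e(\theta)+g'(\theta)e'(\theta)$, and

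$$\nu'(\theta)=\kappa(\theta)e'(\theta),\qquad \nabla^2N(v)[h,h]=\kappa(\theta)\frac{(e'(\theta)\cdot h)^2}{|v|}.\tag{1}$$

A *modulus* is a continuous, concave, non-decreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(1)=1$. Thus $\omega(t)\ge t$ on $[0,1]$, and $\omega(Ct)\le C\omega(t)$ for $C\ge1$. For $\Lambda\ge2$, let $\mathcal N(\Lambda,\omega)$ be the class of curved norms such that

$$\Lambda^{-1}\le g,\kappa\le\Lambda,\qquad |\kappa(\theta)-\kappa(\theta')|\le\Lambda\,\omega(|\theta-\theta'|).$$

Every curved norm belongs to some such class. On a normalized instance, $f$ is then $\Lambda$-Lipschitz.

The complexity will be expressed through the *depth* $d=d(n,\varepsilon)$, defined by

$$\tau_0=1,\qquad \tau_{j+1}=\frac{\tau_j\,\omega(\tau_j)}{n},\qquad d=\min\{j:\tau_j\le\varepsilon\}.$$

**Proposition 1.** *We have $\tau_j\le n^{-j}$, $\tau_{i+j}\le\tau_i\tau_j$ and $L\le2^d\log_2n$. If $\omega(t)=t^\alpha$ with $0<\alpha\le1$, then*

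$$d=\left\lceil\frac{\log\bigl(1+\alpha\log_n(1/\varepsilon)\bigr)}{\log(1+\alpha)}\right\rceil .$$

**Proof.** The ratio $\tau_{j+1}/\tau_j$ is non-increasing and lies between $\tau_j/n$ and $1/n$. This gives the first two inequalities. It also gives $\varepsilon\ge\tau_d\ge n^{1-2^d}$, and hence the third. For $\omega(t)=t^\alpha$, induction gives $\log_n(1/\tau_j)=((1+\alpha)^j-1)/\alpha$. □

Until Section 6, algorithms use real arithmetic with square roots, know $\Lambda$ and $\omega$, and obtain values of $N$ from an oracle.

## 3. The candidate points

In this section the instance is normalized and $N\in\mathcal N(\Lambda,\omega)$. We write $X\lesssim Y$ or $X=O(Y)$ when $|X|\le CY$ with $C$ depending only on $\Lambda$, and $X\asymp Y$ when $X\lesssim Y\lesssim X$. Put

$$\Delta_i(x,h)=D_i(x+h)+D_i(x-h)-2D_i(x)\ge0 .$$

The first lemma is a quantitative form of the principle behind [5]. After a small convex perturbation, every feasible segment centred at an optimum is cut by a bisector, with a margin.

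**Lemma 1.** *Let $x^*$ maximize $f(x)+\mu|x|^2$ over a set $T$, where $\mu>0$. If $h\ne0$ and $x^*\pm h\in T$, there are $p,q$ such that $\varphi=D_p-D_q$ satisfies*

$$\varphi(x^*+h)\ge\Delta_p(x^*,h)+2\mu|h|^2,\qquad -\varphi(x^*-h)\ge\Delta_q(x^*,h)+2\mu|h|^2 .$$

**Proof.** Optimality gives $f(x^*+h)+f(x^*-h)+2\mu|h|^2\le2f(x^*)$. Since $f$ is a convex combination of the $D_{(j)}$, the same inequality holds for some $D_{(j)}$.

At least $n-j+1$ indices $i$ satisfy $D_i(x^*)\ge D_{(j)}(x^*)$. Among them there is a $p$ with $D_p(x^*-h)\le D_{(j)}(x^*-h)$ and a $q$ with $D_q(x^*+h)\le D_{(j)}(x^*+h)$. Hence

$$D_p(x^*-h)+D_q(x^*+h)+2\mu|h|^2\le2\min\{D_p(x^*),D_q(x^*)\}.$$

Bounding the minimum by each of its two terms gives the two inequalities. □

The margin in Lemma 1 can be very small, because a distance function is affine along the rays from its site. The next lemma shows that a bisector with a small margin is correspondingly close to a parabola.

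**Lemma 2.** *There is $\eta_0>0$, depending only on $\Lambda$, with the following property. Let $(P_p,w_p)\ne(P_q,w_q)$, $w_p\ge w_q$ and $\varphi=D_p-D_q$. Let $x_0$ be a point of their bisector $B$ at distance at least $\rho/2>0$ from both sites. Suppose that $\ell>0$ and $\omega(\ell/\rho)\le\eta\le\eta_0$, and let $U$ be the disc with centre $x_0$ and radius $25\ell$. Then $G=|\nabla\varphi(x_0)|$ is positive, and there are $\sigma\in(0,1]$ and $K>0$ such that:*

*(a) $|\nabla\varphi(x)-\nabla\varphi(x_0)|\lesssim G\eta$ on $U$.*

*(b) Suppose that, in orthonormal coordinates $(t,y)$, an arc of $B\cap U$ is the graph of a function $y_B$ on an interval of length $4\ell$, with $|y_B'|\le3$. Then $y_B$ is within $O(\eta\ell\min\{\sigma,K\ell\})$ of a polynomial of degree at most two.*

*(c) If $x\pm h\in U$ and $|\varphi(x+h)-\varphi(x-h)|\ge\Delta_p(x,h)$, then*

$$|\varphi(x+h)-\varphi(x-h)|\gtrsim G|h|\min\{\sigma,K|h|\}.$$

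**Proof.** Rescale both weights so that $w_p=1$ and $w_q=1-\delta$. Put $\lambda=\ell/\rho$, so that $\lambda\le\eta$. On $U$ write $x-P_i=R_ie(\theta_i)$ for $i=p,q$. Choose continuous angles such that $\gamma=\theta_p-\theta_q$ satisfies $|\gamma(x_0)|\le\pi$. By (1),

$$\nabla\varphi=\delta\,\nu(\theta_p)+w_q\int_0^\gamma\kappa(\theta_p-t)\,e'(\theta_p-t)\,dt,\tag{2}$$

$$A:=e(\theta_p)\cdot\nabla\varphi=\delta\,g(\theta_p)+w_q\int_0^\gamma\kappa(\theta_p-t)\sin t\,dt.\tag{3}$$

*Estimates at $x_0$.* By (3), $A\asymp\delta+w_q\gamma^2\asymp\delta+\gamma^2$, and so $G\gtrsim\delta$. The integral in (2) has a component of size at least $2\Lambda^{-1}\sin(|\gamma|/2)$ along $e'(\theta_p-\gamma/2)$. Thus $w_q|\gamma|\lesssim G+\delta\lesssim G$, and $G\asymp\delta+|\gamma|$.

Since $x_0\in B$, we have $R_pg(\theta_p)=w_qR_qg(\theta_q)$. This gives $R_p\lesssim R_q$ and $|R_p-R_q|\lesssim(\delta+|\gamma|)R_q$. Using $|P_p-P_q|\le|R_p-R_q|+R_p|\gamma|$, we obtain

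$$\delta+|P_p-P_q|/R_q\lesssim G.\tag{4}$$

In particular $G>0$. Put $R=R_p(x_0)$, $\sigma=A(x_0)/G$ and $K=\sigma^2/(GR)$. As $A(x_0)\gtrsim\delta+G^2$, we have $\sigma\gtrsim G$.

*Variation on $U$.* The quantities $\theta_p,\theta_q,\log R_p,\log R_q$ vary by $O(\lambda)$. Also $|\nabla\gamma|=|P_p-P_q|/(R_pR_q)$, so by (4) the angle $\gamma$ varies by only $O(G\lambda)$.

By (2), $\nabla\varphi$ varies by $O(\delta\lambda+|\gamma|\eta+G\lambda)=O(G\eta)$. This proves (a). By (3), $A$ varies by

$$O\bigl(\delta\lambda+\gamma^2\eta+G^2\lambda\bigr)=O(A(x_0)\eta).$$

Let $\psi\in(0,\pi)$ be the angle from $e(\theta_p)$ to the level line of $\varphi$. Then

$$\sin\psi=A/|\nabla\varphi|=\sigma(1+O(\eta))\quad\text{on }U.\tag{5}$$

It follows that $\psi$ varies by $O(\sigma\eta)$. For $\sigma<1/2$ this is a consequence of (5), and for $\sigma\ge1/2$ it is a consequence of (a). Since $G\lesssim\sigma$, both $\sin\psi$ and $\sin(\psi+\gamma)$ are $O(\sigma)$ and vary by $O(\sigma\eta)$.

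*Proof of (b).* The tangent of $B$ has polar angle $\theta_p+\psi$. Along $B$, the angle $\theta_p$ changes at rate $\sin\psi/R_p\lesssim\sigma/R$. So $y_B'$ varies by $O(\sigma\eta)$, and $y_B$ is within $O(\sigma\eta\ell)$ of an affine function.

Implicit differentiation and (1) give

$$y_B''=-\frac{1+y_B'^2}{\varphi_y}\left(\frac{\kappa(\theta_p)\sin^2\psi}{R_p}-\frac{w_q\kappa(\theta_q)\sin^2(\psi+\gamma)}{R_q}\right).$$

The first factor has size $\asymp1/G$ and relative variation $O(\eta)$. Each term in the bracket is $O(\sigma^2/R)$ and varies by $O(\eta\sigma^2/R)$. So $y_B''$ varies by $O(K\eta)$, and $y_B$ is within $O(K\eta\ell^2)$ of a quadratic Taylor polynomial. The better of the two approximations gives (b).

*Proof of (c).* Let $\beta$ be the angle between $h$ and $x-P_p$. Along the segment $[x-h,x+h]$, the sine of the angle between $h$ and $e(\theta_p)$ is $(1+O(\lambda))\sin\beta$.

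If $|\sin\beta|\ge\sigma/2$, integrating (1) gives $\Delta_p(x,h)\gtrsim\sigma^2|h|^2/R=GK|h|^2$.

Otherwise, (5) shows that the sine of the angle between $h$ and the level line is at least $\sigma/4$ in absolute value along the whole segment. Then $\nabla\varphi\cdot h$ has constant sign and size $\gtrsim G\sigma|h|$, and integration gives the claim. □

We now describe a procedure that shrinks a disc containing an optimum. Its input is a triangle $T$, a disc with centre $z$ and radius $\ell\le1$, and numbers $\eta,\mu\in(0,1]$.

Call *curves* the three lines bounding $T$ and the bisectors of pairs with $(P_p,w_p)\ne(P_q,w_q)$. We use three orthonormal frames $(t,y)$ with origin $z$, rotated by $0$, $\arccos(3/5)$ and $2\arccos(3/5)$. Their $y$-axes make pairwise angles greater than $52^\circ$. Hence, for any two lines, some $y$-axis makes an angle of at least $26^\circ$ with both.

**Procedure Refine.** In each of the three frames, do the following.

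- For each bisector $B$ and each $t\in\{-\ell,0,\ell\}$, use bisection on $|y|\le20\ell$ to locate a point of $B$ with error at most $\zeta=\mu\ell^2\eta$. Skip $B$ if, for one of these $t$, the function $D_p-D_q$ does not have opposite signs at the two ends. Otherwise let $\tilde y_B$ be the polynomial of degree at most two through the three points.
- For each non-vertical line $B$ bounding $T$, let $y=\tilde y_B(t)$ be its equation.
- For each ordered pair $B,B'$ with $\tilde y_B-\tilde y_{B'}$ non-constant, and each complex root $\xi$ of this difference, output the point $(\operatorname{Re}\xi,\tilde y_B(\operatorname{Re}\xi))$.

The procedure outputs $O(n^4)$ points and uses $O(n^4+n^2\log(1/(\mu\ell\eta)))$ operations. It does not use the constants $k_j$.

**Lemma 3.** *There are $C_0$ and $\eta_0>0$, depending only on $\Lambda$, with the following property. Let $x^*$ maximize $f(x)+\mu|x|^2$ over $T$. Suppose that $|x^*-z|\le\ell$, that $x^*$ is at distance at least $\rho>0$ from all sites, and that $\omega(\ell/\rho)\le\eta\le\eta_0$. Then Refine outputs a point within $C_0\ell\sqrt\eta$ of $x^*$.*

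**Proof.** Put $s=C_1\ell\sqrt\eta$. The large constant $C_1$ is fixed below, and the implied constants do not depend on it. We choose $\eta_0$ last, so that $s/\ell$ is as small as needed; in particular $s\le\ell/40$.

Call a curve *near* if it has a point $x_0$ within $4s$ of $x^*$, and fix such a point. Lemma 2 applies to every near bisector. A frame *suits* a near curve if its $y$-axis makes an angle of at least $25^\circ$ with the tangent at $x_0$.

Suppose that a frame suits a near bisector $B$. The rectangle $Q=\{|t|\le2\ell,\ |y|\le20\ell\}$ lies in $U$. By Lemma 2(a), on $Q$ we have $|\varphi_y|\asymp G$ and $|\varphi_t|\le3|\varphi_y|$. Hence $B\cap Q$ is the graph of a $3$-Lipschitz function $y_B$ on $[-2\ell,2\ell]$ with $|y_B|\le11\ell$. Moreover, on $Q$,

$$\varphi(t,y)=c(t,y)\,(y-y_B(t)),\qquad c\text{ of constant sign},\quad |c|\asymp G.\tag{6}$$

Put $\Gamma_B=\min\{\sigma,Ks\}+\mu s$. Interpolation at $-\ell,0,\ell$ magnifies errors on $[-2\ell,2\ell]$ by at most an absolute factor. So Lemma 2(b) gives

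$$|\tilde y_B-y_B|\lesssim\eta\ell\min\{\sigma,K\ell\}+\zeta\le s\Gamma_B/C_1^2\quad\text{on }[-2\ell,2\ell].\tag{7}$$

For a near line that the frame suits, put $y_B=\tilde y_B$ and $\Gamma_B=0$, so that (7) holds again. Writing $x^*=(t^*,y^*)$, define $a_B$, $b_B$ and $\beta_B$ by

$$y_B(t^*\pm s)-y^*=a_B\pm sb_B,\qquad \beta_B=|a_B|/s+\Gamma_B .$$

Since $B$ is near, $|y_B(t^*)-y^*|\le16s$, and so $\beta_B\lesssim1$.

We claim that some frame suits two near curves $B,B'$ with

$$V:=|b_B-b_{B'}|>0,\qquad \beta_B,\beta_{B'}\lesssim V.\tag{8}$$

Two cases may occur.

- *Two near curves have tangents, at their chosen points, that make an angle of at least $1^\circ$.* Some frame suits both. By Lemma 2(a), $V\gtrsim1$, and (8) follows.

- *There are no two such curves.* At least one near curve exists, because a segment $[x^*-h,x^*+h]$ with $|h|=s$ either leaves $T$ or is cut by a bisector (Lemma 1). So some frame suits all near curves. Choose a near curve $B$ with $\beta_B$ minimal, and take $h=(s,sb_B)$. Then $s\le|h|<4s$.

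  If one of $x^*\pm h$ is outside $T$, it lies strictly beyond a line $B'$ bounding $T$. This line is near and $|a_{B'}|<sV$, so $\beta_{B'}<V$.

  Otherwise, Lemma 1 gives a bisector $B'$ whose function $\varphi$ has opposite signs at $x^*\pm h$. This bisector is near. By (6), the two numbers $a_{B'}\pm s(b_{B'}-b_B)$ have opposite signs. Therefore $|a_{B'}|<sV$ and
  $$GsV\asymp|\varphi(x^*+h)-\varphi(x^*-h)|\ge\Delta_p(x^*,h)+\Delta_q(x^*,h)+4\mu s^2 .$$
  Lemma 2(c) gives $V\gtrsim\min\{\sigma,Ks\}$, and $G\lesssim1$ gives $V\gtrsim\mu s$. Thus $\beta_{B'}\lesssim V$.

  In both situations $\beta_B\le\beta_{B'}$, which proves (8).

By (7) and (8), we can fix $C_1$ so that both interpolation errors are at most $sV/4$. Then $r=\tilde y_B-\tilde y_{B'}$ satisfies

$$|r(t^*+s)-r(t^*-s)|\ge sV,\qquad |r(t^*-s)|\lesssim sV .$$

So $r$ is non-constant. If all its complex roots were farther than $C_2s$ from $t^*$, factorization would give $r(t^*+s)/r(t^*-s)=1+O(1/C_2)$. For a large constant $C_2$, this contradicts the two inequalities.

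Hence some root satisfies $|\xi-t^*|\le C_2s\le\ell$. Finally,

$$|\tilde y_B(\operatorname{Re}\xi)-y^*|\le sV/4+3C_2s+16s\lesssim s. \qquad\square$$

## 4. The algorithm

Decrease $\eta_0$ so that $C_0\sqrt{\eta_0}\le1$. Fix $\lambda_0\in(0,1/(8\Lambda)]$ with $\omega(\lambda_0)\le\eta_0$, and put $\mu=\varepsilon/4$. Triangulate $S$, and carry out the following steps for each triangle $T$.

**Step 1.** For each site $P_i$ and each power of two $\rho\in(\lambda_0\varepsilon,1]$, cover the disc with centre $P_i$ and radius $2\rho$ by $O(\lambda_0^{-2})$ discs of radius $\lambda_0\rho$. These discs and their descendants carry the label $\rho$.

**Step 2.** For $j=0,\dots,d-1$, put $\eta=\omega(\lambda_0\tau_j)$ and replace each current disc, of radius $\ell=\lambda_0\tau_j\rho$, as follows.

- Apply Refine, and take the discs of radius $C_0\ell\sqrt\eta$ around its output points.
- Apply Refine to each of these with the same $\eta$, and take the discs of radius $C_0^2\eta\ell$ around the new output points.
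- Cover each resulting disc by $O(n^2)$ discs of radius $\lambda_0\tau_{j+1}\rho$. This is possible because $C_0^2\eta\ell\le C_0^2n\lambda_0\tau_{j+1}\rho$.

**Step 3.** For each site and each centre of a final disc, add its Euclidean projection onto $T$ to a set $C_\varepsilon$.

**Theorem 1.** *Fix $\Lambda$ and $\omega$. For every $N\in\mathcal N(\Lambda,\omega)$ and every normalized instance, the set $C_\varepsilon$ contains an $\varepsilon$-optimal solution. It does not depend on $k_1,\dots,k_n$, and it has at most $m\,n^{O(d)}$ points. Once $S$ is triangulated, it is computed with $m\,n^{O(d)}$ operations and evaluations of $N$. The implied constants depend only on $\Lambda$ and $\omega$.*

**Proof.** Fix the $k_j$. Let $x^*$ maximize $f(x)+\mu|x|^2$ over $S$, and let $T$ be a triangle containing it. Since $0\le|x|^2\le2$ on $S$, we have $f(x^*)\ge\max_Sf-\varepsilon/2$.

Suppose first that $x^*$ is farther than $2\lambda_0\varepsilon$ from all sites. Its distance to the nearest one then lies in $[\rho,2\rho)$ for some $\rho$ of Step 1, and a disc with this label contains $x^*$. By Lemma 3, this remains true after every round of Step 2. The final radius is $\lambda_0\tau_d\rho\le\lambda_0\varepsilon$.

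In every case, therefore, a site or a final centre is within $2\lambda_0\varepsilon\le\varepsilon/(4\Lambda)$ of $x^*$. Projection onto $T$ does not increase this distance. As $f$ is $\Lambda$-Lipschitz, the projected point is $\varepsilon$-optimal.

Step 1 creates $O(nL)$ discs per triangle, and each round multiplies their number by $O(n^{10})$. During the rounds we have $\tau_j>\varepsilon$, $\rho>\lambda_0\varepsilon$ and $\eta\ge\lambda_0\tau_j$. So each bisection takes $O(L)$ steps. Finally, $L\le n^{O(d)}$ by Proposition 1. □

For any given criterion, evaluating $f$ on $C_\varepsilon$ solves the problem within the same bound. We have not tried to optimize the constant in the exponent.

## 5. An example and the lower bound

We construct an unweighted instance with many separated optimal solutions, any of which can be raised by a small change in the norm. In this section the implied constants are absolute, and $c$ is a sufficiently small absolute constant.

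The parameters are:

- integers $b\ge2$ and $H\ge1$, with $J=2bH+1$;
- an interval $\Theta\subset[0.1,0.2]$;
- numbers $0<\rho_0\le c|\Theta|/J$ and $a_0,\dots,a_H\in(0,c]$.

Define

$$\ell_i=a_i\rho_i/J,\qquad \rho_{i+1}=\ell_i/(10b),\qquad \varepsilon_1=a_H\rho_H^2 .$$

*The instance.* Let $S=[0,\ell_0]^2$, with coordinates $(t,y)$. Let $\vartheta_1,\dots,\vartheta_J$ divide $\Theta$ into $J+1$ equal parts. The $2J+1$ sites, all of weight one, are

$$P_j^\pm=(1+j/J)\,e(\pm\vartheta_j)\quad(1\le j\le J),\qquad P_0=(-3,3).$$

Let $E_j(t)$ be the common Euclidean distance from $(t,0)$ to $P_j^+$ and $P_j^-$, and let $E_0(t)$ be the distance to $P_0$. Put $k_{2j-1}=1$ and $k_{2j}=0$ for $1\le j\le J$. Choose the last constant $k_*=k_{2J+1}$ so that

$$\Phi=E_1+\dots+E_J+k_*E_0$$

has the same value $f_0$ at $0$ and $\ell_0$. On $[0,\ell_0]$ we have $0.97\le-E_j'\le1$ for $j\ge1$, and $0.7\le E_0'\le0.72$. Hence $J\le k_*\le2J$ and $0\le\Phi''\lesssim J$.

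*The intervals.* The only interval of level $0$ is $[0,\ell_0]$. An interval $[A,A+\ell_i]$ of level $i<H$ has $b$ children of length $\ell_{i+1}$, with left endpoints $A+r\ell_i/(b+1)$ for $1\le r\le b$. The $b^H$ intervals of level $H$ are the *leaves*.

Fix a $C^\infty$ function $\chi$ with values in $[0,1]$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. For an interval $I$ of level $i$ with left endpoint $A$, put $\chi_I(t)=\chi((t-A)/\rho_i)$. Then $\chi_I=1$ on $I$. Distinct left endpoints of level $i$ are more than $6\rho_i$ apart, so the functions $\chi_I$ of one level have disjoint supports.

Let $I=[A,A']$ have level $i<H$, and let $z_1<\dots<z_{2b}$ be the endpoints of its children. Let $\Phi_I$ be the affine interpolant of $\Phi$ at $A,A'$. Let $\Phi_I^*$ be its piecewise affine interpolant at $A,z_1,\dots,z_{2b},A'$. Denote by $c_{I,r}$ the jump of the slope of $\Phi_I^*$ at $z_r$, so that $0\le c_{I,r}\lesssim J\ell_i=a_i\rho_i$. Put

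$$\alpha^+_{I,r}(t)=\frac{(t-A)(A'-z_r)}{\ell_i},\qquad \alpha^-_{I,r}(t)=\frac{(z_r-A)(A'-t)}{\ell_i}.$$

The minimum of these two functions is negative outside $I$. Comparing endpoint values and slope jumps gives

$$\Phi_I-\Phi_I^*=\sum_{r=1}^{2b}c_{I,r}\min\{\alpha^+_{I,r},\alpha^-_{I,r}\}\quad\text{on }I.\tag{9}$$

*The norm.* Let $Y$ be a set of leaves. For $0\le i<H$ and $1\le r\le2b$, define

$$u^\pm_{2bi+r}=\sum_{I\text{ of level }i}c_{I,r}\,\chi_I\,\alpha^\pm_{I,r},\qquad u_J^\pm=\varepsilon_1\sum_{I\in Y}\chi_I .$$

We say that the index $2bi+r$ has level $i$, and that $J$ has level $H$. All these functions are supported in $[-2\rho_0,2\rho_0]$.

For $P=P_j^\pm$, let $\theta_P(t)$ be the polar angle of $P-(t,0)$. Near $0$ we have $|\theta_P'|\asymp1$, and the derivatives of each order are bounded. The arcs $\theta_P([-2\rho_0,2\rho_0])$ are therefore disjoint and interior to $\pm\Theta$. Define a $\pi$-periodic function $\xi_P$ by

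$$\xi_P(\theta_P(t))=u_j^\pm(t)/E_j(t)$$

on this arc, and by zero outside its translates. If $j$ has level $i$, the product and chain rules give

$$|\xi_P^{(s)}|\le C(s)\,a_i\rho_i^{2-s}\qquad(s=0,1,2,\dots).\tag{10}$$

Put $\xi=\sum_P\xi_P$ and $N_Y(v)=|v|(1+\xi(\theta))$, where $\theta$ is the polar angle of $v$. By (10), both $g=1+\xi$ and $\kappa=1+\xi+\xi''$ equal $1+O(c)$. So $N_Y$ is a curved norm.

**Lemma 4.** *With the norm $N_Y$, every $(t,y)\in S$ satisfies*

$$f(t,y)\le f_0+\varepsilon_1\sum_{I\in Y}\chi_I(t).$$

*Equality holds at $(A,0)$ whenever $A$ is the left endpoint of a leaf.*

**Proof.** On $S$, the distances $D_j^\pm$ to $P_j^\pm$ differ from $1+j/J$ by less than $1/(2J)$, and $P_0$ is the farthest site. Hence

$$f=\sum_{j=1}^J\min\{D_j^+,D_j^-\}+k_*D_0 .$$

We have $|\partial_yD_j^\pm|\le1/4$ and $\partial_yD_0\le-0.7$. Since $k_*\ge J$, the function $f$ decreases with $y$. On the lower side of $S$,

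$$f(t,0)=\Phi(t)+\sum_{i<H}F_i(t)+\varepsilon_1\sum_{I\in Y}\chi_I(t),$$

where $F_i$ is the sum of $\min\{u_j^+,u_j^-\}$ over the indices $j$ of level $i$. By (9), $F_i=\Phi_I-\Phi_I^*$ on each interval $I$ of level $i$, and $F_i\le0$ elsewhere.

Let $I_0\supset\dots\supset I_h$ be all the intervals of level less than $H$ that contain $t$. We have $\Phi^*_{I_i}=\Phi_{I_{i+1}}$ on $I_{i+1}$, and $\Phi_{I_0}=f_0$. The sum therefore telescopes:

$$\sum_{i<H}F_i(t)\le f_0-\Phi^*_{I_h}(t)\le f_0-\Phi(t).$$

The last step uses the convexity of $\Phi$. Both inequalities are equalities at an endpoint of a leaf. □

Further sites may be added near $(-3.5,3.5)$, with $k_j=0$ for the new ranks. The whole instance fits in a square of side $6$, and $\sum k_j\le3J$. If there are $n$ sites in all, normalization thus divides $f$ by at most $9n$.

**Theorem 2.** *Fix $\Lambda\ge2$ and a modulus $\omega$. Let $n$ exceed an absolute constant, and suppose that $18\le d(n,\varepsilon)\le n/2$. There is a normalized instance with $n$ sites, unit weights and a square feasible region that has the following property. Any randomized algorithm that, for every norm in $\mathcal N(\Lambda,\omega)$, finds an $\varepsilon$-optimal solution with probability at least $1/2$ needs at least*

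$$\tfrac12\lfloor n/d\rfloor^{\lfloor d/9\rfloor-1}-1$$

*queries in the worst case. This holds even if a query returns all existing derivatives of the norm.*

**Proof.** Take $\Theta=[0.1,0.2]$, $b=\lfloor n/d\rfloor$ and $H=\lfloor d/9\rfloor-1$. Then $2J+1\le n$. Take $\rho_0=c/(10J)$ and $a_i=c'\omega(\rho_i)$, with a small absolute constant $c'\le c$.

By (10) and the concavity of $\omega$, the function $\kappa_P=\xi_P+\xi_P''$ satisfies

$$|\kappa_P(\theta)-\kappa_P(\theta')|\lesssim c'\omega(\rho_i)\min\{1,|\theta-\theta'|/\rho_i\}\le c'\omega(|\theta-\theta'|).$$

At most two sites contribute to $\kappa(\theta)-\kappa(\theta')$. So every $N_Y$ belongs to $\mathcal N(2,\omega)$.

For large $n$ we have $\rho_0\ge n^{-2}\ge\tau_2$ and $\rho_{i+1}\ge\rho_i\omega(\rho_i)/n^3$. Since $\tau_{j+3}\le\tau_j\omega(\tau_j)/n^3$, induction gives $\rho_i\ge\tau_{3i+2}$. By Proposition 1, and because $9H+8<d$,

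$$\frac{\varepsilon_1}{9n}\ge\frac{\rho_H^3}{n^2}\ge\tau_{3H+2}^3\,\tau_2\ge\tau_{9H+8}>\varepsilon .$$

By Lemma 4, an $\varepsilon$-optimal solution for $Y=\{I\}$ must therefore have its abscissa, before normalization, in the support of $\chi_I$.

The instance does not depend on $Y$. The norm $N_{\{I\}}$ differs from $N_\varnothing$ only on a closed set of directions, and these sets are disjoint for different leaves.

Suppose that an algorithm makes at most $q$ queries. Fix its random choices and run it with $N_\varnothing$. For all but $q+1$ leaves $I$, the run with $N_{\{I\}}$ is identical and its output lies outside the support of $\chi_I$. The success probability for a uniformly random leaf is thus at most $(q+1)/b^H$. □

**Corollary 1.** *Fix $\Lambda$, $\omega$ and $m\ge4$. For large $n$ and $18\le d\le\sqrt n$, the worst-case number of evaluations needed to find an $\varepsilon$-optimal solution of a normalized instance with at most $m$ vertices, over $\mathcal N(\Lambda,\omega)$, is $n^{\Theta(d)}$. In particular, for $\omega(t)=t^\alpha$ and $\varepsilon=2^{-n}$ it is $n^{\Theta(\log n)}$.*

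## 6. Two particular cases: Hölder and continuous curvature

We now fix one norm and count bit operations. A norm is *polynomial-time computable* if $N(v)$ can be found with error $2^{-p}$ in time polynomial in $p$ and the length of the rational vector $v$.

The input is a normalized instance with rational data, together with $L$ in unary. The task is to find a $2^{-L}$-optimal solution. Let $M$ be the length of the input. We use ETH in the form that 3-SAT with $v$ variables has no algorithm with running time $2^{o(v)}$.

**Theorem 3.**

*(i) For every polynomial-time computable curved norm with Hölder continuous $\kappa$, the problem is solvable in time $M^{O(\log M)}$.*

*(ii) For every integer $r\ge3$, there is a polynomial-time computable curved norm with $g\in C^r$ for which no algorithm runs in time $M^{o(\log M)}$, unless ETH fails.*

*(iii) There is a polynomial-time computable curved norm for which the problem is NP-hard.*

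*Parts (ii) and (iii) hold with unit weights and a square feasible region.*

**Proof.** (i) Take $\omega(t)=t^\alpha$ with $\alpha$ rational, so that $d=O(\log M)$. We check that the algorithm, run with $\varepsilon/2$, needs only polynomial precision.

By (4), every near bisector has $G\ge2^{-O(M)}$. By (6), evaluating $\varphi$ with error $2^{-O(M)}$ then gives the correct sign except within vertical distance $\zeta$ of the bisector. So bisection still has error $O(\zeta)$.

The frames are rational. Rounding the parameters within constant factors, and the roots and centres to $O(M)$ bits, changes only the constants in Lemma 3 and Step 2. Finally, it suffices to evaluate $f$ on the candidates with error $\varepsilon/4$.

(ii) and (iii). Put $r=2$ for part (iii). Let $\Psi$ be a 3-CNF formula with $v$ variables, encoded by $q\ge v$ bits. Let $z_\Psi<2^q$ be the integer with these bits. Assign to $\Psi$ the interval

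$$\Theta_\Psi=0.1+0.1\,\bigl[\,2^{-q}+z_\Psi4^{-q},\ 2^{-q}+(z_\Psi+1)4^{-q}\,\bigr].$$

These intervals have disjoint interiors. Apply the construction of Section 5 in $\Theta_\Psi$, with $1/c$ an integer, a polynomial-time computable $\chi$, and

$$\rho_0=c\,4^{-q}2^{-J}/10,\qquad a_i=c\,2^{-q}\rho_i^{\,r-2}.$$

For (iii), take $b=2$ and $H=v$. For (ii), take $H=\lceil\sqrt v\,\rceil$ and $b=2^H$. In both cases the binary address of a leaf has at least $v$ bits. Let $Y$ consist of the leaves whose first $v$ bits satisfy $\Psi$, and call the resulting perturbation $\xi_\Psi$.

*One norm serves all formulas.* By (10), the $C^r$ norm of $\xi_\Psi$ is $O_r(2^{-q})$, and its $C^2$ norm is $O(c)$. The supports are disjoint. Hence $\sum_\Psi\xi_\Psi$ converges in $C^r$, and $g=1+\sum_\Psi\xi_\Psi$ defines a curved norm. It agrees with $N_Y$ in all directions that occur in the instance of $\Psi$.

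*This norm is polynomial-time computable.* Since $g$ is Lipschitz, it suffices to evaluate it at a rational angle with error $O(2^{-p})$. Formulas with $q>p$ contribute $O(2^{-p})$ and can be ignored. Otherwise the leading bits of the rescaled angle identify $\Psi$. If $J>p$, the choice of $\rho_0$ again makes the contribution negligible.

If $J\le p$, we identify the relevant site and its level $i$. We compute $\rho_0,\rho_1,\dots,\rho_i$, and return zero perturbation as soon as one of them is below $2^{-p}$. If none is, all the lengths involved are at least $2^{-O_r(p)}$. The relevant interval $I$ is then found by descending $i$ levels. The number $k_*$ and the slope jumps for $I$ come from divided differences of sums of at most $J+1$ square roots over these lengths, so they are computable in time polynomial in $p$. At level $H$ we instead evaluate $\Psi$ on one assignment.

*The reduction.* By Lemma 4, the optimal value is $f_0+\varepsilon_1$ if $\Psi$ is satisfiable and $f_0$ otherwise. The objective is Lipschitz in the sites and in $k_*$. So these data can be rounded to $O(\log(J/\varepsilon_1))$ bits while changing $f$ by at most $\varepsilon_1/10$.

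Solve the rounded instance with error $\varepsilon_1/10$, measured before normalization. The original objective at the returned point is at least $f_0+0.7\varepsilon_1$ if $\Psi$ is satisfiable, and at most $f_0$ otherwise. One approximate evaluation distinguishes these cases.

It remains to bound $M$. After removing repeated clauses we may assume that $q=v^{O(1)}$. We have $\log(1/\rho_0)=O(J+q)$ and

$$\log(1/\rho_{i+1})=(r-1)\log(1/\rho_i)+O(q+\log J).$$

For $r=2$, this gives $M=v^{O(1)}$, which proves (iii). For $r\ge3$, it gives $M=2^{O(\sqrt v)}$, and the instance is constructed within a bound of the same form. An algorithm with running time $M^{o(\log M)}$ would then decide $\Psi$ in time $2^{o(v)}$, which proves (ii). □

Note that, by (i), the problem is not NP-hard for any polynomial-time computable curved norm with Hölder curvature, unless all of NP is solvable in quasi-polynomial time. Under that assumption, the worst-case complexity over curved norms changes between the classes $C^2$ and $C^{2,\alpha}$, however small $\alpha>0$ is.
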